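# Identifying a Network Model by Disabling Nodes: Polynomially Many Trials for Bounded Genus, Exponentially Many in General

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model for diagnosis can be learned by disabling components and checking whether an action still works. Sadov, Khalastchi, Kalech and Kaminka suggested applying such trials to communication networks. We ask how many trials this takes when the components are $n$ nodes of an unknown undirected network and the action sends a packet between two fixed terminals. The goal is a model that predicts the outcome of every trial. We show that $O(n^3)$ trials suffice if the network is known to be planar, and $2(n+1)^{8g+3}$ if its Euler genus is known to be at most $g$. No drawing of the network is needed, but choosing the trials may take exponential time. Conversely, every algorithm needs $2^{\Omega(\min(g,n))}$ trials in the worst case, even for networks of maximum degree four and bounded pathwidth. Finally, for every network, an approximate model under any samplable distribution of faults can be found in polynomial time with high probability.

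## 1 INTRODUCTION

Model-based diagnosis explains a failure by consulting a description of the system (de Kleer and Williams, 1987). In a communication network, the description must say which combinations of failed switches stop a packet from arriving. Often nobody has this description.

Sadov *et al.* (2010) propose to learn it by trials, each of which enables some components and attempts an action. Their algorithms list the minimal sets of components that activate the action, and they name topology discovery as a possible application. However, even a small grid has too many routes to list. A useful algorithm must exploit the fact that the system is a network, and predict routes that it has never tried.

This is known to be possible when the components are the *links*. In this paper we ask whether it is possible when they are the *nodes*. For an undirected network with two terminals and $n$ such components, we prove three results.

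1. Given an upper bound $g$ on the Euler genus, a deterministic algorithm finds an exact model in at most $2(n+1)^{8g+3}$ trials. For planar networks this is $O(n^3)$. The bound concerns trials, not runtime.
2. Every algorithm, even a randomized one, needs $2^{\Omega(\min(g,n))}$ trials in the worst case. The hard networks have bounded degree and bounded pathwidth, so these measures of simplicity cannot replace the genus.
3. Without any bound on the genus, a model with one-sided error at most $\varepsilon$ under a samplable distribution can be found, with high probability, in time polynomial in $n$ and $1/\varepsilon$.

Our algorithm keeps two lists, as those of Sadov *et al.* do. It prunes by linear algebra on the lists instead of by set inclusion.

## 2 RELATED WORK

Identification by trials is the learning of a monotone Boolean function from membership queries (Angluin, 1988). An algorithm that assumes only monotonicity must try every minimal successful state and every maximal failing state (see Kurz, 2014). Gainanov's method (1984) comes within a factor $n+1$ of this number. The number is exponential already for planar networks: $n/2$ disjoint routes of two nodes each give $2^{n/2}$ maximal failing states. This example also shows that the bound $O(|Results|\,n^2\log n)$ in Theorem 6 of Sadov *et al.* cannot hold for all monotone systems. We do not use that theorem.

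The closest work concerns undirected networks whose components are links. These can be learned in polynomial time, as shown for series-parallel networks by Angluin *et al.* (1993) and in general by Raghavan and Schach (1990). Coullard and Hellerstein (1996) extended these results to binary matroid ports. Disabling a node removes many links at once, and the matroid structure is lost. We know of no earlier polynomial upper bound or exponential lower bound for the node problems treated here. Graph reconstruction from vertex subsets usually assumes a different observation, such as whether the subset contains an edge (Angluin and Chen, 2008).

We borrow several ideas. Our models are monotone span programs (Karchmer and Wigderson, 1993). Generalizing from examples by taking their span is standard (Helmbold *et al.*, 1992), and Coullard and Hellerstein span the incidence vectors of circuits. The duality between paths of nodes and cycles of nodes that share faces comes from site percolation (Sykes and Essam, 1964). Our lower bound forces two paths to make matching choices, as does Bienstock's (1991) hardness proof for induced paths.

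## 3 NETWORK MODEL IDENTIFICATION

**Definition 1** (network). A *network* is a finite simple undirected graph $G$ with distinct terminals $s,t$ and a set $C$ of $n\ge2$ other nodes, the *components*. Nodes outside $C$ are always enabled. For a *state* $S\subseteq C$, the predicate $\Phi(S)$ is true if $G-(C\setminus S)$ contains an $s$–$t$ path. A *trial* evaluates $\Phi$ on one state.

There may be any number of always-enabled nodes. A link that can be disabled is represented by subdividing it with a component, so the definition also covers mixtures of nodes and links.

**Definition 2** (route and cut). A *route* is a minimal $R\subseteq C$ with $\Phi(R)$ true. A *cut* is a minimal $K\subseteq C$ with $\Phi(C\setminus K)$ false.

When a packet fails to arrive, the routes are the minimal conflicts and the cuts are the minimal diagnoses.

**Definition 3** (identification problem). Given $C$ and the ability to perform trials, output a model that determines $\Phi(S)$ for every $S\subseteq C$.

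We cannot ask for $G$ itself. For instance, no trial reveals the order of the components along a single path.

The *Euler genus* of $G$ is the least $g$ such that $G$ can be drawn without crossings on a closed connected surface of Euler characteristic $2-g$. It is zero exactly for planar graphs, and it is at most the number of crossings in any drawing in the plane. We use standard facts about surfaces from Mohar and Thomassen (2001).

## 4 AN ALGORITHM FOR BOUNDED GENUS

Throughout this section, $G$ has Euler genus at most $g$.

### 4.1 Pruning by Parity

**Definition 4** (implied set). A list $L$ of subsets of $C$ *$d$-implies* a set $Y\subseteq C$ if $L$ has a sublist of odd length with the following property: every $I\subseteq C$ with $|I|\le d$ and $I\not\subseteq Y$ is contained in an even number of its members.

Sublists of length one give the usual rule, by which a set implies its supersets. Longer sublists give more. Suppose that a packet passes three stages, each with two alternative switches, so there are eight routes. Every set of at most two switches lies in 8, 4, 2 or 0 of them. Hence any seven routes 2-imply the eighth.

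Let $D_d=\sum_{i\le d}\binom ni$. The *$d$-lift* of $X\subseteq C$ is the vector in $\mathbb F_2^{D_d}$ that records which sets of size at most $d$ are contained in $X$. Thus $L$ $d$-implies $Y$ exactly when the span of its lifts contains a vector that is 1 at $\emptyset$ and 0 at every $I\not\subseteq Y$. Gaussian elimination decides this.

**Algorithm 1** Parity_Search
(**input**: components $C$, genus bound $g$; **output**: list of routes $Results$)

```
1: Results ← ∅;  Cuts ← ∅;  d ← 8g + 2
2: while there is S ⊆ C such that Results does not 2-imply S
         and Cuts does not d-imply C \ S do
3:     if Φ(S) then
4:         shrink S to a route and add it to Results
5:     else
6:         shrink C \ S to a cut and add it to Cuts
7: return Results
```

Lines 4 and 6 attempt to drop each element once, so each takes at most $n$ trials. The returned model predicts success on $S$ exactly when $Results$ 2-implies $S$.

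We justify both pruning rules with polynomials over $\mathbb F_2$ in variables $x_c$, $c\in C$. Write $x_I=\prod_{c\in I}x_c$, and let $p(X)$ be the value of $p$ at the indicator vector of $X$.

**Lemma 1.** *Suppose that $p$ has degree at most $d$, that $p(X)=1$ for all $X\in L$, and that every monomial of $p$ contains a variable outside $Y$. Then $L$ does not $d$-imply $Y$.*

*Proof.* Otherwise, sum $p(X)$ over the sublist in Definition 4. The sum is 1 because the sublist has odd length. It is also 0, because each monomial equals 1 on an even number of members. □

### 4.2 Pruning by Routes

This rule needs no assumption on the genus.

**Lemma 2.** *In any network, if a list of routes 2-implies $Y$, then $\Phi(Y)$ is true.*

*Proof.* Define a graph $G^\circ$ on $C\cup\{s,t\}$ by joining two nodes when $G$ has a path between them with no inner node in $C\cup\{s,t\}$. Then $\Phi(S)$ is true exactly when the induced graph $G^\circ[S\cup\{s,t\}]$ connects $s$ to $t$.

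For a route $R$, a shortest such path has no chord, and by minimality it visits all of $R$. So $G^\circ[R\cup\{s,t\}]$ is precisely an $s$–$t$ path.

Suppose that $\Phi(Y)$ is false. Let $A$ be the set of nodes reachable from $s$ in $G^\circ[Y\cup\{s,t\}]$. With $x_s=1$, put
$$p=\sum_{uv\in E(G^\circ),\ u\in A,\ v\notin A}x_ux_v .$$
In each term, $v\in C\setminus Y$. For a route $R$, the value $p(R)$ is the parity of the number of edges of its path that have exactly one end in $A$. This is 1, since $s\in A$ and $t\notin A$. Lemma 1 gives a contradiction. □

### 4.3 Pruning by Cuts

In the plane, a cut of at least three components behaves like a chordless cycle whose consecutive members share a face. On other surfaces chords can occur. We show that they involve few members of the cut, so a polynomial of low degree can detect them.

Assume that $s$ and $t$ are connected in $G$, and discard all nodes not connected to them. No cut contains a discarded node. Fix an embedding in a surface $\Sigma$ of Euler genus $g'\le g$ in which every face is a disk. The embedding is used only in the analysis.

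A *corner* at a node is the angle between two consecutive edges. An *arc* is a pair of corners, possibly equal, that lie at components and belong to the same face. We draw it as a curve inside that face. It is a *loop* if both corners lie at the same component. Two distinct components are *cofacial* if an arc joins them.

Let $Q$ be a simple $s$–$t$ path. At each inner node of $Q$, the two edges of $Q$ split the corners into two groups. Give weight 1 to the corners of one group, chosen arbitrarily. All remaining corners of $G$ get weight 0. For an arc $\alpha$, let $\ell_Q(\alpha)\in\mathbb F_2$ be the sum of the weights of its two corners. Two facts follow from the definition.

* **(a)** If an edge $e$ ends at a component $w$, the two corners beside $e$ at $w$ have different weights exactly when $e\in Q$.
* **(b)** For a closed curve made of arcs, the sum of their values $\ell_Q$ is the parity of the number of times the curve crosses $Q$.

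**Definition 5** (irregular set). The following sets of components are *irregular with center $w$*:

1. $\{w\}$, if some loop $\alpha$ at $w$ has $\ell_Q(\alpha)=1$ for some $Q$;
2. $\{w,u\}$ with $u\ne w$, if two arcs between $w$ and $u$ have different values of $\ell_Q$ for some $Q$;
3. $\{w,u_1,u_2,u_3\}$, if the $u_i$ are distinct and each is cofacial with $w$.

For every cofacial pair $\{u,v\}$, fix one arc $\alpha_{uv}$ joining it. For a simple $s$–$t$ path $P$, define
$$q_P=\sum_{\{u,v\}\text{ cofacial}}\ell_P(\alpha_{uv})\,x_ux_v .$$
Every monomial of $q_P$ contains a component of $P$, because only corners on $P$ have nonzero weight.

**Lemma 3.** *If a cut $K$ has no irregular subset with a center on $P$, then $q_P(K)=1$.*

*Proof.* Let $A$ be the set of nodes reachable from $s$ in $G-K$, and let $\delta(A)$ be the set of edges leaving $A$. Each of these edges has one end in $K$. To each of its two sides, assign the corner on that side at its end in $K$.

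The boundary walk of a face is closed, so it traverses $\delta(A)$ an even number of times. We can therefore pair the assigned corners within each face. This gives a multiset $Z$ of arcs with ends in $K$. Every member of $K$ carries an even number of arc ends, two for each of its edges in $\delta(A)$. By (a), every simple $s$–$t$ path $Q$ satisfies
$$\sum_{\alpha\in Z}\ell_Q(\alpha)\equiv|\delta(A)\cap Q|\equiv1 \pmod 2. \tag{1}$$

Let $w\in K$ lie on $P$. Since $K$ is minimal, some simple $s$–$t$ path $Q$ meets $K$ only in $w$. For this $Q$, only arcs with an end at $w$ contribute to (1). By hypothesis, loops at $w$ contribute zero, and all arcs from $w$ to the same $u\in K$ contribute equally. Hence $Z$ contains an odd number of arcs from $w$ to some $u\ne w$. The number of arc ends at $w$ is even, so the same holds for a second member $u'\ne w$ of $K$.

By hypothesis, no third member of $K$ is cofacial with $w$. Thus $Z$ joins $w$ an odd number of times to *every* member of $K$ that is cofacial with it.

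Now take $Q=P$ in (1). Loops contribute zero, and so do arcs with no end on $P$. Each cofacial pair $\{u,v\}\subseteq K$ with a member on $P$ contributes an odd number of copies of $\ell_P(\alpha_{uv})$. The sum is therefore $q_P(K)$. □

**Lemma 4.** *If $K$ is a cut with $k\ge3$ members, the union of its irregular subsets has at most $8g$ members.*

*Proof.* Let $A$ and $B$ be the sets of nodes reachable from $s$ and from $t$ in $G-K$. By minimality, each $w\in K$ has a neighbor in both. Form a subgraph $\Theta$ from spanning trees of $G[A]$ and $G[B]$, together with one edge from each $w\in K$ to each tree. Contracting the trees to nodes $a,b$ turns $\Theta$ into the complete bipartite graph $K_{2,k}$. The contraction preserves the surface and the regions of $\Sigma\setminus\Theta$.

*Few regions are complicated.* For a region $F$, let $\chi(F)$ be its Euler characteristic. We have $\chi(F)\le1$, with equality only for a disk. Let $c(F)$ count the visits of its boundary walks to $K$. Between consecutive visits, a walk passes alternately through $a$ and $b$, so $c(F)$ is even and positive.

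Each member of $K$ has two sides in $\Theta$, so $\sum_F c(F)=2k$. Euler's formula gives
$$\sum_F\chi(F)=(2-g')-(k+2)+2k=k-g'.$$
Consequently,
$$\sum_F\left(\frac{c(F)}2-\chi(F)\right)=g'. \tag{2}$$

The terms of (2) are nonnegative integers. Call $F$ *plain* if its term is zero, that is, if it is a disk with $c(F)=2$. A region whose term is $j\ge1$ has $c(F)\le2(j+1)\le4j$. Call $w\in K$ *good* if the regions on both of its sides are plain, and *bad* otherwise. By (2), at most $4g$ members of $K$ are bad.

*A good member is not a center.* The nodes $a,b$ have degree $k\ge3$, so a boundary walk never turns back along an edge. A plain region is therefore bounded by a four-cycle $a,w,b,w'$ with $w\ne w'$.

A good $w$ thus lies on two distinct plain regions $F'$ and $F''$. Let $w'$ and $w''$ be their other members of $K$. The edges $aw'$ and $aw''$ lie on the two sides of $aw$ in the cyclic order at $a$. Since $k\ge3$, it follows that $w'\ne w''$.

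Every face of $G$ lies inside one region. Hence the only members of $K$ that can be cofacial with $w$ are $w'$ and $w''$. All arcs from $w$ to $w'$ lie in $F'$. Any two of them form a closed curve in $F'\cup\{w,w'\}$, which is an open disk with two boundary points added and contains neither terminal.

This curve is contractible in $\Sigma\setminus\{s,t\}$, so it crosses every simple $s$–$t$ path $Q$ an even number of times. By (b), the two arcs have the same value of $\ell_Q$. The same argument applies to $w''$. It also shows that every loop at $w$, which lies in $F'$ or $F''$, has value zero. So $w$ is not the center of an irregular subset of $K$.

*Counting.* An irregular subset of $K$ consists of a bad center and members cofacial with it. A bad member lies on at most one plain region, so it is cofacial with at most one good member. The union therefore has at most $4g+4g$ members. □

**Lemma 5.** *If a list of cuts $(8g+2)$-implies $Y$, then $\Phi(C\setminus Y)$ is false.*

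*Proof.* Suppose that a simple $s$–$t$ path $P$ avoids $Y$. Then $s$ and $t$ are connected, and the preceding construction applies.

Let $\mathcal I$ be the family of irregular sets that have a center on $P$. On indicator vectors,
$$\prod_{I\in\mathcal I}(1+x_I)=\sum_{\mathcal J\subseteq\mathcal I}x_{\bigcup\mathcal J}.$$
Let $h$ be the sum on the right, restricted to the terms with $|\bigcup\mathcal J|\le8g$. By Lemma 4, the omitted terms vanish on every cut $K$ with $|K|\ge3$. For such a cut, $h(K)=1$ exactly when $K$ contains no member of $\mathcal I$. In that case $q_P(K)=1$ by Lemma 3. Hence
$$p_1=1+h\,(1+q_P)$$
equals 1 on all cuts of size at least three.

The degree of $p_1$ is at most $8g+2$. Its constant term cancels, and every remaining monomial contains a component of $P$.

Obtain $p$ from $p_1$ by adding $x_K$ for each cut $K$ with $|K|\le2$ and $p_1(K)=0$. No cut contains another, so adding $x_K$ changes the value on no other cut. Every cut meets $P$, so the added monomials also contain components of $P$.

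Thus $p$ equals 1 on every cut, and each of its monomials has a variable outside $Y$. Lemma 1 gives a contradiction. □

### 4.4 Correctness and Number of Trials

The two pruning rules give completeness and soundness.

**Theorem 1.** *On a network of Euler genus at most $g$, the list returned by Algorithm 1 2-implies a state $S$ if and only if $\Phi(S)$ is true.*

*Proof.* Suppose that $\Phi(S)$ is true. By Lemma 5, $Cuts$ does not $d$-imply $C\setminus S$. Since the loop has ended, $Results$ 2-implies $S$. The converse is Lemma 2. □

It remains to count the trials.

**Theorem 2.** *Algorithm 1 stops after at most*
$$(n+1)(D_2+D_{8g+2})\le2(n+1)^{8g+3}$$
*trials. For $g=0$ it uses at most $(n+1)(n^2+n+2)$.*

*Proof.* If $X\subseteq Y$ and the lift of $X$ lies in the span of the lifts of a list, then the list implies $Y$. By the condition in line 2, each new route therefore raises the rank of the 2-lifts of $Results$. Likewise, each new cut raises the rank of the $d$-lifts of $Cuts$.

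There are thus at most $D_2+D_d$ iterations, each with at most $n+1$ trials. Finally, $D_d\le(n+1)^d$ and $2D_2=n^2+n+2$. □

The model contains only $O(n^2)$ routes and can be evaluated in polynomial time. Line 2 needs no trials, but it may need exponential time. For fixed $g$ it is an NP search problem, so it can be passed to a SAT solver.

The bound $g$ is needed only to know when to stop. Without it, start with $d=2$ and raise $d$ by 8 whenever the loop ends. A lift that is independent of its predecessors stays independent in higher degree. So $Results$ becomes exact within the bound of Theorem 2, with $g$ the true Euler genus.

## 5 A LOWER BOUND

We now hide a route that changes the outcome of just one state.

Fix $m\ge1$. The network $H$ has nodes $u_0=s,u_1,\dots,u_m$ and $v_0=t,v_1,\dots,v_m$. For each $i=1,\dots,m$ it also has a six-cycle
$$a_i^0,\ c_i^0,\ b_i^0,\ a_i^1,\ c_i^1,\ b_i^1 .$$
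Both $a_i^0$ and $a_i^1$ are joined to $u_{i-1}$ and $u_i$. Both $b_i^0$ and $b_i^1$ are joined to $v_{i-1}$ and $v_i$. All $8m$ nonterminal nodes are components.

For $z\in\{0,1\}^m$, obtain $G_z$ from $H$ by adding the edges of the *hidden path*
$$u_m,\ c_1^{z_1},\ c_2^{z_2},\ \dots,\ c_m^{z_m},\ v_m .$$

**Lemma 6.** *The networks $G_z$ and $H$ give different outcomes on exactly one state, namely*
$$S_z=\{u_i,\ v_i,\ a_i^{1-z_i},\ b_i^{1-z_i},\ c_i^{z_i}:1\le i\le m\}.$$

*Proof.* In $H$, the state $S_z$ leaves a path from $s$ to $u_m$, a separate path from $t$ to $v_m$, and the isolated nodes $c_i^{z_i}$. The hidden path joins them. So $S_z$ fails in $H$ and succeeds in $G_z$.

Conversely, suppose that the outcomes differ on $S$. Since $H\subseteq G_z$, the state $S$ fails in $H$ and succeeds in $G_z$. We show by induction on $i$ that, for some bit $y_i$,
$$u_i,\,v_i,\,a_i^{y_i},\,b_i^{y_i}\in S
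\qquad\text{and}\qquad
a_i^{1-y_i},\,b_i^{1-y_i},\,c_i^{y_i}\notin S. \tag{3}$$

Assume (3) for all smaller indices. In $G_z$, the enabled path from $s$ to $u_{i-1}$ can be left only through $a_i^0$ or $a_i^1$. So $S$ contains one of these nodes. Similarly, it contains $b_i^0$ or $b_i^1$.

In $H$, each enabled $a_i^y$ is connected to $s$ and each enabled $b_i^y$ is connected to $t$. The nodes $a_i^y$ and $b_i^{1-y}$ are adjacent, so they are not both enabled. Of these four nodes, $S$ therefore contains exactly one pair $a_i^{y_i},b_i^{y_i}$. It must omit their common neighbor $c_i^{y_i}$. The two paths can now continue only through $u_i$ and $v_i$, so both are enabled. This proves (3).

Any further enabled node is some $c_i^{1-y_i}$, which has no enabled neighbor in $H$. The two paths can thus be joined only by the entire hidden path. Hence $z_i=1-y_i$ for all $i$, and $S=S_z$. □

**Theorem 3.** *Let $m=\min(\lfloor g/7\rfloor,\lfloor n/8\rfloor)\ge1$. Suppose that an algorithm uses at most $T$ trials and identifies each $n$-component network of Euler genus at most $g$ with probability at least $2/3$. Then $T\ge\frac23\,2^m-1$. This holds even for networks of maximum degree four and pathwidth at most 11.*

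*Proof.* The graph $G_z$ is connected, with $8m+2$ nodes and $15m+1$ edges. Any embedding whose faces are disks has at least one face. By Euler's formula, the Euler genus is at most
$$2-(8m+2)+(15m+1)-1=7m.$$

The maximum degree is four. For a path decomposition, let bag $i$ contain the $i$th six-cycle, the nodes $u_{i-1},u_i,v_{i-1},v_i,u_m$, and, if $i>1$, the node $c_{i-1}^{z_{i-1}}$. Each bag has at most 12 nodes. If $n>8m$, add isolated components, which affect no outcome.

Fix the random choices of the algorithm and answer its trials according to $H$. Ignoring the isolated components, it tries at most $T$ of the distinct states $S_z$. By Lemma 6, its run on $G_z$ is this same run for every other $z$. The output of that run is correct for at most one of these networks. For uniformly random $z$, the probability of success is therefore at most $(T+1)/2^m$. □

The proof allows the algorithm to know $H$. So the bound holds even when it starts with a map that is correct apart from one hidden path.

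## 6 A PARTIAL MODEL FOR EVERY NETWORK

For diagnosis it may be enough to predict the states that are likely to occur. Lemma 2 makes this possible in any genus, through the standard replacement of counterexamples by samples (Angluin, 1988).

**Theorem 4.** *Let $G$ be any network, let $0<\varepsilon,\delta<1$, and suppose that we can draw independent states from a distribution $\mu$. Using $O(n^3+n^2\varepsilon^{-1}\log(n/\delta))$ trials, and time polynomial in this number, we can find a model that never predicts success for a failing state. With probability at least $1-\delta$, its error under $\mu$ is at most $\varepsilon$.*

*Proof.* Start with an empty list $Results$, and repeatedly draw and try a state. If it succeeds and is not 2-implied, shrink it to a route and add the route. Stop after
$$M=\lceil\varepsilon^{-1}\ln((D_2+1)/\delta)\rceil$$
consecutive draws without an addition.

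By Lemma 2, every predicted success is correct. As in Theorem 2, there are at most $D_2$ additions. The list thus has at most $D_2+1$ versions, and there are at most $(D_2+1)M+nD_2$ trials. A version whose error exceeds $\varepsilon$ survives $M$ draws with probability at most $e^{-\varepsilon M}\le\delta/(D_2+1)$. A union bound gives the stated confidence. Each prediction takes one Gaussian elimination. □

## 7 SUMMARY AND FUTURE WORK

We studied the identification of an undirected two-terminal network by disabling its nodes. Polynomially many trials suffice on every fixed surface, even when there are exponentially many routes and cuts. Without a bound on the genus, exact identification needs exponentially many trials, in contrast to the case of links. An approximate model remains available in polynomial time.

Three gaps remain. First, our bounds for $1\le g\le n$ are $2^{\Omega(g)}$ and $n^{O(g)}$, and we do not know whether $2^{O(g)}n^{O(1)}$ trials suffice. Second, for planar networks, counting the ways to pair the components into two-node routes gives a lower bound of $\Omega(n\log n)$, against our $O(n^3)$. Third, we do not know whether the trials for planar networks can be chosen in polynomial time.
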